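\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\kdisj}{k\text{-}\mathrm{UDISJ}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adv}{adv}

\title{Short Proofs of Three Lower Bounds for Unique-disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Zhang used a density increment argument to derive three lower bounds for unique-disjointness on $n$ elements. We give a short, self-contained proof of each.
\begin{itemize}
\item For $k\geq 2$ parties, a rectangle without \textsf{yes} instances has at most $k^n$ \textsf{no} instances. The proof encodes each of them by a partition of the ground set.
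\item For $k\geq 2$ parties in the number-in-hand blackboard model, randomized protocols with error $\epsilon<1/2$ need $(1-2\epsilon)^2n/(28k)$ bits. One elementary inequality about products replaces the information-theoretic analyses of Gronemeier and Jayram.
\item For two parties with sets of size at most $s\leq n^{1/2-\epsilon}$, where $\epsilon>0$ is fixed, deterministic protocols need $\Omega(s\log(n/s))$ bits. The proof is a two-term recurrence for a rank.
\end{itemize}
As a by-product, combining the last argument with the spread lemma extends its range to $s\leq n/(\log n)^{1+\epsilon}$.
\end{abstract}

\section{Introduction}

In \textit{set-disjointness}, several parties each hold a subset of $[n]$ and want to know whether the sets meet. The linear randomized lower bound for two parties \cite{KS92,Raz92} holds even under the promise that there is at most one common element, and many applications need this promise. Alon, Matias and Szegedy \cite{AMS99} introduced a $k$-party promise version in order to prove streaming lower bounds. Their $\Omega(n/k^4)$ bound was improved in \cite{BJKS04,CKS03}. Gronemeier \cite{Gro09} obtained the optimal $\Omega(n/k)$, and Jayram \cite{Jay09} gave a second proof.

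Yang and Zhang \cite{YZ23} revisited these problems with a density increment argument inspired by lifting theorems. Their paper has three main theorems. We reprove all three at full strength, using little more than the fact that a protocol partitions its inputs into rectangles.

\subsection{Our results}

Theorems \ref{thm:rect}--\ref{thm:sparse} are numbered as in \cite{YZ23}. In \textit{multi-party unique-disjointness} ($\kdisj$), party $j\in[k]$ holds a set $x_j\subseteq[n]$. The input is promised to lie in one of two families:
\begin{itemize}
\item $D_0$ (\textsf{no} instances): the sets $x_1,\dots,x_k$ are pairwise disjoint.
\item $D_*$ (\textsf{yes} instances): one element lies in all $k$ sets, and every other element lies in at most one.
\end{itemize}

\begin{theorem}\label{thm:rect}
Let $k\geq2$ and $n\geq 1$. A rectangle $R$ with $R\cap D_*=\emptyset$ has $|R\cap D_0|\leq k^n$. In particular, every rectangle with $|R\cap D_0|\geq 2^{-n/k}|D_0|$ meets $D_*$.
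\end{theorem}

For $k=2$ this is a lemma of Kaibel and Weltge \cite{KW15}. Their proof and that of \cite{YZ23} remove one coordinate at a time, building smaller rectangles and comparing their sizes by cases. Ours is a single application of maximality.

\begin{theorem}\label{thm:rand}
Let $k\geq 2$ and $0\leq\epsilon<1/2$. Every public-coin blackboard protocol for $\kdisj$ with error at most $\epsilon$ has cost at least $(1-2\epsilon)^2\,n/(28k)$.
\end{theorem}

The difficulty in this theorem is to get $1/k$ rather than $1/k^2$. In \cite{YZ23}, that step is a lemma adapted from \cite{Gro09,Jay09} and stated without proof. Our proof includes it. Kamath, Price and Woodruff \cite{KPW21} gave a simple $\Omega(n/k)$ proof for a different promise, in which the common element belongs to a constant fraction of the parties. Their bound vanishes as the fraction tends to $1$, so it does not give Theorem \ref{thm:rand}.

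In \textit{$s$-sparse unique-disjointness} there are two parties, and both sets have size at most $s$.

\begin{theorem}\label{thm:sparse}
For $1\leq s\leq n/2$, every deterministic protocol for $s$-sparse unique-disjointness has cost at least $s\log(\sqrt n/(4s))$. For fixed $\epsilon>0$ and $s\leq n^{1/2-\epsilon}$, this is $\Omega(s\log(n/s))$.
\end{theorem}

Smaller ranges of $s$ were treated by Kushilevitz and Weinreb \cite{KW09} and by Loff and Mukhopadhyay \cite{LM19}. Yang and Zhang asked what happens above $\sqrt n$. Our argument covers most of that range if we add one outside tool, the spread lemma \cite{ALWZ21,FKNP21}. The three theorems above do not use this tool.

\begin{theorem}\label{thm:wide}
For fixed $\epsilon>0$ and $1\leq s\leq n/(\log n)^{1+\epsilon}$, every deterministic protocol for $s$-sparse unique-disjointness has cost $\Omega(s\log(n/s))$.
\end{theorem}

\subsection{Our techniques}

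We describe the proof of Theorem \ref{thm:rand}, which has the most content. Fix an element $\ell$ and a leaf of the protocol. Let $t_j\in(-1,1]$ be the bias of the leaf towards party $j$ not holding $\ell$. Giving $\ell$ to every party multiplies the probability of the leaf by $\prod_j(1-t_j)/(1+t_j)$. We show that
\[
1-\prod_{j}\frac{1-t_j}{1+t_j}\leq\sqrt{20F},
\qquad\text{where}\qquad
F=\Big(\prod_j\frac1{1+t_j}-1\Big)+\sum_j t_j .
\]
Here $F$ is the gap in the AM--GM inequality for the $k+1$ numbers $1+t_1,\dots,1+t_k$ and $\prod_j(1+t_j)^{-1}$, whose product is $1$.

The average of $F$ over the leaves is easy to bound. The product in $F$ is the factor by which the probability of the leaf changes when each party takes $\ell$ on a fair coin toss. Probabilities sum to $1$, so the bracket has average at most $0$. For a $c$-bit protocol, the sum has average $O(ck/n)$ by the standard level-one inequality.

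\paragraph{Connections to information complexity.}
We take from Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS04} the input distribution and the conditioning that makes the parties independent. The level-one inequality plays the role of their direct-sum theorem.

The closest earlier argument is Gronemeier's \cite{Gro09}. He uses the same biases, defined through uniformly random input bits, and the same product formula. He also observes that a term linear in the biases is needed to reach $1/k$. He then takes the logarithm of the product, which is unbounded. This leads him to truncate the set of transcripts, compare two auxiliary functions on a numerically determined interval, and treat several cases. Jayram \cite{Jay09} instead passes from information to Hellinger distance. He combines cut-and-paste with a negative-type inequality, in an induction that doubles the number of parties holding the element.

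The new ingredient here is the bracket in $F$. It costs nothing on average, and it makes one inequality valid on all leaves. We therefore need no truncation, no induction on the parties, and no comparison between statistical distances.

\paragraph{Connections to lifting theorems.}
The sparse lower bounds of \cite{LM19,YZ23} walk down the protocol tree while maintaining a thick square. This requires a thickness lemma, a randomized projection and a full-range lemma. We keep only their restriction to words over an alphabet of size $n/s$ (see also \cite{ST13}) and look directly at the leaves. The disjointness matrix on these words has full rank, while its restriction to a leaf that answers \textsf{no} has small rank.

Rank is the classical tool for sparse disjointness without the promise \cite{HW07}. Under the promise its direct use fails, because the matrix $|x\cap y|$ gives the right answers and has rank at most $n$. This obstacle does not affect the rank of the \textit{disjointness} matrix inside a leaf, which is what we measure.

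\section{Preliminary}

We write $[n]=\{1,\dots,n\}$, use $\log$ for base $2$ and $\ln$ for base $e$, and let $\|\cdot\|$ be the Euclidean norm. A \textit{rectangle} is a product $X_1\times\dots\times X_k$ of families of subsets of $[n]$.

Each party sees its own input and a shared blackboard. The \textit{cost} of a deterministic protocol is the depth of its binary protocol tree. The leaves of a protocol of cost $c$ partition all inputs, including those outside the promise, into at most $2^c$ rectangles. Each leaf has an output, $0$ for \textsf{no} and $1$ for \textsf{yes}. A public-coin protocol of cost $c$ is a distribution over deterministic protocols of cost at most $c$. Its error is its largest probability of a wrong answer on a promised input.

\section{Rectangle bound for multi-party unique-disjointness}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
Let $R=X_1\times\dots\times X_k$ avoid $D_*$. For $S\subseteq[n]$, let $U_j(S)$ be the union of the members of $X_j$ that are contained in $S$.

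Given $x\in R\cap D_0$, choose pairwise disjoint sets $S_1,\dots,S_k$ with $U_j(S_j)=x_j$ for all $j$, and with union as large as possible. Such sets exist, since $S_j=x_j$ is allowed. Suppose that an element $i$ lies in none of them. By maximality, adding $i$ to $S_j$ changes $U_j(S_j)$. So for every $j$ there is $y_j\in X_j$ with $i\in y_j\subseteq S_j\cup\{i\}$. Then $(y_1,\dots,y_k)\in R\cap D_*$, a contradiction.

Hence $(S_1,\dots,S_k)$ is one of the $k^n$ ordered partitions of $[n]$ into $k$ possibly empty parts, and it determines $x$. This proves $|R\cap D_0|\leq k^n$. Finally, $|D_0|=(k+1)^n$ and $(1+1/k)^k>2$, so $k^n<2^{-n/k}|D_0|$.
\end{proof}

\section{Randomized bound for multi-party unique-disjointness}

\begin{definition}[Hard inputs]
Choose owners $W\in[k]^n$, signs $\sigma\in\{-1,1\}^n$ and an element $\ell\in[n]$ uniformly and independently. Define three inputs $x,x^0,x^1$ by
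\[
x_j=\{i: W_i=j,\ \sigma_i=-1\},\qquad x^0_j=x_j\setminus\{\ell\},\qquad x^1_j=x_j\cup\{\ell\}.
\]
The advantage of a deterministic protocol $C$ is $\adv(C)=\Pr[C(x^0)=0]-\Pr[C(x^1)=0]$.
\end{definition}

\begin{theorem}\label{thm:adv}
Every deterministic protocol $C$ of cost at most $c$ has $\adv(C)\leq\sqrt{28ck/n}$.
\end{theorem}

We always have $x^0\in D_0$ and $x^1\in D_*$. A public-coin protocol with error $\epsilon$ therefore has advantage at least $1-2\epsilon$ for some fixing of its coins. So Theorem \ref{thm:adv} implies Theorem \ref{thm:rand}.

\subsection{Key lemmas}

The first lemma is the well-known level-one inequality (see \cite{Tal96,Cha02}), averaged over the cells of a partition. The second is the inequality from the introduction. Both are proved in Section \ref{sec:lemmas}.

\begin{lemma}[Level-one inequality]\label{lem:level}
Let $\sigma$ be uniform in $\{-1,1\}^n$, and let $L$ be a function of $\sigma$ with at most $2^c$ values. Then $\beta=\E[\sigma\mid L]$ satisfies $\E\|\beta\|^2\leq 2c\ln2$.
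\end{lemma}

\begin{lemma}[Product lemma]\label{lem:product}
For $t\in(-1,1]^k$, let $F(t)=\prod_j(1+t_j)^{-1}-1+\sum_jt_j$. Then $F(t)\geq0$ and
\[
1-\prod_j\frac{1-t_j}{1+t_j}\leq\sqrt{20F(t)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
\textit{Step 1: the advantage is bounded by the biases.}
Condition on $\omega=(\ell,(W_i)_{i\neq\ell})$. The pairs $(x^0_j,x^1_j)$, $j\in[k]$, now depend on disjoint sets of signs, so they are independent. For a leaf $R=X_1\times\dots\times X_k$, put $p_j=\Pr[x_j^0\in X_j\mid\omega]$ and $q_j=\Pr[x_j^1\in X_j\mid\omega]$. Then
\[
P_0(R)=\prod_jp_j,\qquad P_1(R)=\prod_jq_j,\qquad P_{1/2}(R)=\prod_j\frac{p_j+q_j}2
\]
are probability distributions on the leaves. The first two describe the leaves reached by $x^0$ and $x^1$. The third describes the leaf reached when each party chooses between $x_j^0$ and $x_j^1$ by its own fair coin.

When $P_0(R)>0$, define $t_j=(p_j-q_j)/(p_j+q_j)\in(-1,1]$, so that
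\[
\frac{P_1(R)}{P_0(R)}=\prod_j\frac{1-t_j}{1+t_j},
\qquad
\frac{P_{1/2}(R)}{P_0(R)}=\prod_j\frac1{1+t_j}.
\]
The advantage given $\omega$ is the sum of $P_0(R)-P_1(R)$ over the leaves with output $0$. By the first identity and Lemma \ref{lem:product}, it is at most $\sum_{R:P_0(R)>0}P_0(R)\sqrt{20F(t)}$.

From now on, regard $t$ as a random vector, evaluated at $\omega$ and the leaf of $x^0$. The second identity gives $\E\prod_j(1+t_j)^{-1}\leq1$, because $P_{1/2}$ has total mass $1$. By concavity of the square root,
\begin{equation}\label{eq:one}
\adv(C)\leq\sqrt{20\,\E F(t)}\leq\sqrt{20\,\E[t_1+\dots+t_k]}.
\end{equation}

\textit{Step 2: the biases are small.}
Let $\calR$ be the leaf of $x$, and let $\beta=\E[\sigma\mid W,\calR]$. Since $\ell$ is independent of $(W,\sigma)$, we have $\beta_\ell=\E[\sigma_\ell\mid \ell,W,\calR]$. In particular $\E\beta_\ell=0$ and $\E[\beta_\ell\sigma_\ell]=\E\beta_\ell^2$.

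Given $\omega$ and $W_\ell=j$, the events $\{\calR=R,\ \sigma_\ell=1\}$ and $\{\calR=R,\ \sigma_\ell=-1\}$ have probabilities
\[
\tfrac12\,p_j\prod_{h\neq j}p_h\qquad\text{and}\qquad\tfrac12\,q_j\prod_{h\neq j}p_h .
\]
So $\beta_\ell=(p_j-q_j)/(p_j+q_j)$ on the leaf reached. When $\sigma_\ell=1$ we have $x=x^0$, and hence $\beta_\ell=t_{W_\ell}$. The vector $t$ is a function of $(\omega,x^0)$, so it is independent of the uniform pair $(W_\ell,\sigma_\ell)$. Therefore
\begin{equation}\label{eq:two}
\frac{\E[t_1+\dots+t_k]}{k}=\E[\beta_\ell\mid\sigma_\ell=1]=\E[\beta_\ell(1+\sigma_\ell)]=\E\beta_\ell^2=\frac{\E\|\beta\|^2}{n}\leq\frac{2c\ln2}{n}.
\end{equation}
The last step is Lemma \ref{lem:level}, applied for each fixed $W$. As $40\ln2<28$, the theorem follows from \eqref{eq:one} and \eqref{eq:two}.
\end{proof}

\subsection{Proofs of the two lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:level}]
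This is the usual exponential moment argument. Let $A$ be a level set of $L$, of probability $\alpha>0$, and let $u=\E[\sigma\mid A]$. By Jensen's inequality,
\[
\alpha\, e^{\|u\|^2}\leq\alpha\,\E[e^{\langle u,\sigma\rangle}\mid A]\leq\E e^{\langle u,\sigma\rangle}=\prod_i\cosh u_i\leq e^{\|u\|^2/2}.
\]
Thus $\|u\|^2\leq2\ln(1/\alpha)$. There are at most $2^c$ level sets, so $\E\|\beta\|^2\leq2\sum_A\alpha\ln(1/\alpha)\leq2c\ln2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Put $z=\prod_j(1+t_j)^{-1}$ and $d=\max\{1-z,0\}$. The function $\varphi(u)=u-\ln(1+u)$ is nonnegative for $u>-1$. On $(-1,1]$ it is at least $u^2/4$, because $\varphi(u)-u^2/4$ vanishes at $0$ and its derivative $u(1-u)/(2+2u)$ changes sign there from negative to positive. Since $\ln z+\sum_j\ln(1+t_j)=0$,
\[
F(t)=\varphi(z-1)+\sum_j\varphi(t_j)\geq\frac{d^2+\|t\|^2}{4}.
\]
On the other hand, $\prod_i(1-a_i)\geq1-\sum_ia_i$ for $a_i\in[0,1]$, so
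\[
\prod_j\frac{1-t_j}{1+t_j}=z^2\prod_j(1-t_j^2)\geq(1-d)^2\prod_j(1-t_j^2)\geq1-2d-\|t\|^2.
\]
This product is also nonnegative. Using Cauchy--Schwarz, we conclude that
\[
1-\prod_j\frac{1-t_j}{1+t_j}\leq\min\{1,\,2d+\|t\|^2\}\leq2d+\|t\|\leq\sqrt{5(d^2+\|t\|^2)}\leq\sqrt{20F(t)}.\qedhere
\]
\end{proof}

\begin{remark}
The same proof gives the information bound in \cite[Theorem 4.3]{YZ23}. The hard distribution there is the equal mixture of $x$ and $x^1$. Since $\Pr[C(x^0)=1]\leq2\Pr[C(x)=1]$, error $\epsilon<1/4$ on this mixture implies $\adv(C)\geq1-4\epsilon$. The proof of Lemma \ref{lem:level} lets us replace $c$ in \eqref{eq:two} by the entropy $H(\calR\mid W)$, measured in bits. Hence
\[
I(x,W:\calR)=H(\calR)\geq H(\calR\mid W)\geq(1-4\epsilon)^2\,n/(28k).
\]
\end{remark}

\section{Deterministic bounds for sparse unique-disjointness}

Let $b=\lfloor n/s\rfloor\geq2$, and fix $s$ disjoint blocks of $b$ elements in $[n]$. A word in $[b]^s$ describes a set with one element from each block. The intersection size of two such sets is the number of positions where their words agree.

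\begin{definition}[Clean rectangles]
For $X,Y\subseteq[b]^m$, let $N[X,Y]$ be the real matrix whose $(x,y)$ entry is $1$ if $x$ and $y$ agree nowhere, and $0$ otherwise. Call $X\times Y$ clean if none of its pairs agrees in exactly one position. Let $r(m)$ be the largest rank of $N[X,Y]$ over clean rectangles.
\end{definition}

Note that $r(0)=r(1)=1$, since in these cases every entry of the matrix is $1$.

The matrix $N[[b]^s,[b]^s]$ is the $s$-th tensor power of the $b\times b$ matrix with zeros on the diagonal and ones elsewhere. The latter has eigenvalues $b-1$ and $-1$, so the tensor power has rank $b^s$. In a correct deterministic protocol of cost $c$, the leaves with output $0$ restrict to disjoint clean rectangles that cover all its $1$-entries. Rank is subadditive, so
\begin{equation}\label{eq:rank}
b^s\leq2^c\,r(s).
\end{equation}

\subsection{The rank of a clean rectangle}

\begin{fact}\label{fact:delete}
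Let $X\times Y\subseteq[b]^m\times[b]^m$ be clean, and let $I$ be a set of $h$ positions. Then $\rank N[X,Y]\leq r(m-h)$ in each of the following cases:
\begin{itemize}
\item[(a)] no pair in $X\times Y$ agrees at a position of $I$;
\item[(b)] all words in $X$ have the same restriction to $I$.
\end{itemize}
\end{fact}

\begin{proof}
In case (a), deleting the positions of $I$ preserves the number of agreements of every pair. The result is a clean rectangle with the same matrix, up to repeated rows and columns. In case (b), a column that agrees with the common restriction at some position of $I$ is zero. Discard these columns and apply (a).
\end{proof}

\begin{lemma}[Rank lemma]\label{lem:rank}
For $m\geq2$, we have $r(m)\leq r(m-1)+b(m-1)\,r(m-2)$.
\end{lemma}

\begin{proof}
Let $X\times Y$ be clean. For each letter $a$ that begins a word of $Y$, fix one such word $y^a$. The rows that begin with none of these letters have rank at most $r(m-1)$, by Fact \ref{fact:delete}(a). Any other row agrees with some $y^a$ in position $1$. By cleanness, it also agrees with $y^a$ in a position $i\geq2$. So these rows are covered by the at most $b(m-1)$ sets
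\[
\{x\in X: x_1=a,\ x_i=y^a_i\}.
\]
By Fact \ref{fact:delete}(b), each of these sets of rows has rank at most $r(m-2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\lambda=1+\sqrt n$. For $m\leq s$ we have $b(m-1)\leq n\leq\lambda^2-\lambda$, so Lemma \ref{lem:rank} gives $r(m)\leq\lambda^m$ by induction. Since $b\geq n/(2s)$ and $\lambda\leq2\sqrt n$, inequality \eqref{eq:rank} yields
\[
c\geq s\log(b/\lambda)\geq s\log\big(\sqrt n/(4s)\big).
\]
For $s\leq n^{1/2-\epsilon}$ this is at least $s(\epsilon\log n-2)$.
\end{proof}

\subsection{A wider range of sparsity}

It remains to prove Theorem \ref{thm:wide}. A random set $A$ is \textit{$\kappa$-spread} if $\Pr[T\subseteq A]\leq\kappa^{-|T|}$ for every set $T$. We use the spread lemma of \cite{ALWZ21,FKNP21}, in the form of \cite[Theorem 1.2]{MNSZ22} with $p=1/2$.

\begin{lemma}[Spread lemma]\label{lem:spread}
There is an absolute constant $K>1$ with the following property. Let $s\geq2$, and let $\mathcal A$ be a family of subsets of a finite ground set, each of size at most $s$. If some distribution on $\mathcal A$ is $(K\log s)$-spread, then a uniformly random subset of the ground set contains a member of $\mathcal A$ with probability at least $0.9$.
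\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Theorem \ref{thm:sparse} covers $s=1$, so let $s\geq2$. Put $\kappa=K\log s$ and $\lambda=\sqrt{4b\kappa}\geq2$. We claim that $r(m)\leq\lambda^m$ for all $m\leq s$. If $\kappa>\lambda$, then $\lambda>4b$ and the claim is trivial. So assume $\kappa\leq\lambda$.

Take the least $m$ for which the claim fails; then $m\geq 2$. Passing to a submatrix gives a clean $X\times Y$ such that $N[X,Y]$ is nonsingular of order $M>\lambda^m$. Its rows are linearly independent. So by Fact \ref{fact:delete}(b), at most $\lambda^{m-h}<M\lambda^{-h}$ words of $X$ have prescribed letters in $h\geq1$ given positions. By symmetry, the same holds for $Y$.

Call a letter \textit{popular} in $X$ if it begins at least $M/(4b)$ words of $X$, and likewise for $Y$. Remove the words whose first letter is not popular on their own side. This removes fewer than $M/4$ rows and fewer than $M/4$ columns, so the remaining rank exceeds $M/2>r(m-1)$. By Fact \ref{fact:delete}(a), some letter $a$ is popular on both sides.

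Represent a word $x$ that begins with $a$ by its tail $\{(i,x_i):2\leq i\leq m\}$. The tail of a uniformly random such word of $X$ contains a given set of $h\geq1$ pairs with probability at most
\[
\frac{M\lambda^{-h-1}}{M/(4b)}=\kappa^{-1}\lambda^{1-h}\leq\kappa^{-h}.
\]
The same holds for $Y$. By Lemma \ref{lem:spread}, with probability at least $0.8$ a uniformly random set of pairs contains a tail from $X$ while its complement contains a tail from $Y$. The two corresponding words agree in position $1$ only. This contradicts cleanness and proves the claim.

Now \eqref{eq:rank} gives $c\geq\frac s2\log\frac{b}{4K\log s}$. If $s\leq n/(\log n)^{1+\epsilon}$, then $\log s\leq(n/s)^{1/(1+\epsilon)}$, and so
\[
\frac b{4K\log s}\geq\frac{(n/s)^{\epsilon/(1+\epsilon)}}{8K}.
\]
Since $n/s$ tends to infinity with $n$, we get $c=\Omega(s\log(n/s))$.
\end{proof}

\subsection{Discussions and open problems}

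Theorem \ref{thm:wide} is tight up to a constant depending on $\epsilon$, because one party can send its whole set. We do not settle the question of \cite{YZ23} for every $s$. Our bound becomes trivial once $n/s$ is below a constant multiple of $\log s$, owing to the logarithm in the spread lemma. An estimate $r(m)\leq b^{(1-\delta)m}$, for an absolute $\delta>0$, all $m$ and all sufficiently large $b$, would remove this loss. We do not know whether it holds.

\end{document}
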